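# DIMENSION-FREE CONVERGENCE OF THE MODIFIED CONJUGATE GRADIENT METHOD FOR RANDOMLY PERTURBED RECTANGULAR SYLVESTER-TRANSPOSE SYSTEMS OVER BISYMMETRIC OR SKEW-ANTI-SYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified conjugate gradient (MCG) method is known to solve a consistent coupled Sylvester-transpose system with $m\times n$ coefficients, over bisymmetric or skew-anti-symmetric matrices, in at most $3m^2+1$ steps. We take arbitrary coefficients of spectral norm at most one and add Gaussian entries of variance $\sigma^2/n$. Suppose that $|m/n-1/2|\ge\delta$, $m\le n/\delta$ and $n$ is large. We prove that, outside an event of exponentially small probability, the condition number is at most $(2/\sigma)^{C/\delta^2}$. In exact arithmetic the method then reaches relative error $\varepsilon$ in $O_{\sigma,\delta}(\log(2/\varepsilon))$ steps, independently of the dimension. The threshold is sharp: for Gaussian coefficients with $m/n\to1/2$, both conclusions fail. The result follows from a theorem on arbitrary systems of linear matrix equations. If one instance is injective, then Gaussian perturbations of all large bounded instances of the same proportions, with a fixed fraction of extra rows in the coefficients, have a dimension-free least singular value.

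**Keywords** Coupled Sylvester-transpose matrix equations, Bisymmetric matrix, Conjugate gradient method, Smoothed analysis, Least singular value.

**MSC(2010)** 65F10, 15A24, 60B20.

## 1. Introduction

Linear matrix equations arise in control theory, model reduction and the discretization of differential equations [17]. The Sylvester equation

$$AX+XB=C \tag{1.1}$$

of order $n$ can be solved in $O(n^3)$ operations [2]. For the general equation

$$\sum_{e=1}^{s}A_eXB_e^T=G \tag{1.2}$$

with $s\ge3$, no method of this cost is known [20]. Many authors therefore use conjugate gradient iterations in matrix form, especially when the solution must be structured. Dehghan and Hajarian [10] treated coupled Sylvester equations over generalized bisymmetric matrices. Xie, Huang and Ma [21] treated coupled Sylvester-transpose equations over reflexive matrices. In [22], Yan and Ma studied

$$\begin{cases}A_1X^TB_1+C_1YD_1+E_1ZF_1=G_1,\\ A_2XB_2+C_2Y^TD_2+E_2ZF_2=G_2,\\ A_3XB_3+C_3YD_3+E_3Z^TF_3=G_3,\end{cases}\tag{1.3}$$

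where $G_i\in\mathbb R^{m\times m}$ and $X,Y,Z\in\mathbb R^{n\times n}$ are bisymmetric or skew-anti-symmetric. They proved that their MCG method solves a consistent system within $3m^2+1$ steps, and tested it on small examples, two of them random. For comparable $m$ and $n$, this guarantee amounts to $O(n^5)$ operations. It leaves open whether the method is efficient on typical large systems.

Smoothed analysis [18] makes this question precise: an arbitrary input is perturbed slightly at random. Sankar, Spielman and Teng [16] bounded the condition number of a perturbed square matrix. Bürgisser and Cucker [6] obtained a dimension-free bound for rectangular matrices and applied it to conjugate gradients. Both results perturb every entry independently. The matrix of (1.3), however, has about $n^4$ entries that depend on only about $n^2$ parameters.

Several results concern random Kronecker products. Haagerup and Thorbjørnsen [12] obtained the asymptotic lower bound $\sqrt c-1$ for

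$$\sum_e a_e\otimes W_e,\qquad \sum_e a_e^*a_e=cI,\quad \sum_e a_ea_e^*\preceq I,\quad c>1,$$

with centered complex Gaussian $W_e$. Perturbed coefficients need not satisfy such a normalization. Strong convergence theorems [1, 7] compare Gaussian tensor sums with limiting operators, but do not decide whether the limit is bounded below. Fan and Ma [11] analyzed the resolvent of a particular Kronecker model. Bhaskara et al. [3] bounded the least singular value of perturbed Kronecker lifts, and Han [13] and Collins et al. [8] did so for square tensorized Ginibre matrices. Those bounds deteriorate with the dimension.

We prove three results.

1. For any system of linear matrix equations, the existence of one injective instance implies a dimension-free lower bound for Gaussian perturbations of all large bounded instances of the same proportions, provided the coefficients have a fixed fraction of extra rows (Theorem 2.1). The same noise may occur on both sides of the unknowns, as symmetry constraints require.
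2. If $m/n$ is bounded and stays away from $1/2$, then with high probability the unmodified MCG method solves a perturbed consistent system (1.3) to accuracy $\varepsilon$ in $O(n^3\log(2/\varepsilon))$ exact operations (Theorem 3.1). It suffices to perturb six of the eighteen coefficients.
3. For Gaussian coefficients with $m/n\to1/2$, no dimension-free bound holds (Theorem 4.1).

The proof reveals reserved rows in stages, as in the sprinkling method of random graph theory. Following a resolvent while rows are added is an idea used in [19], and the suppression of crossing pairings underlies [1]. The doubling of (1.3) in Section 3 is a variant of [22, Lemma 3.1]. The main new step is Lemma 2.6. There, extra rows of the left and right coefficients confine all approximate null vectors to common row and column spaces of small dimension. The corner block, where the two sets of extra rows meet, then excludes them.

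We use the following notation. The Frobenius norm of a matrix or a tuple of matrices is $\|\cdot\|$, and $\|\cdot\|_2$ is the operator norm. We identify $P\otimes Q$ with the map $Y\mapsto PYQ^T$. The adjoint of $\mathcal L$ is $\mathcal L^T$, and $\kappa(\mathcal L)$ is the ratio of its largest to its smallest nonzero singular value. A *Gaussian matrix* has independent $N(0,1)$ entries. The matrix $S$ is the identity of order $n$ with its columns reversed. Standard concentration inequalities are taken from [4].

**Definition 1.1.** A symmetric matrix $X$ is *bisymmetric* if $SXS=X$, and *skew-anti-symmetric* if $SXS=-X$.

Section 2 proves the general lower bound. Section 3 applies it to (1.3), Section 4 treats the critical ratio, and Section 5 concludes.

## 2. The least singular value of a perturbed system

A *pattern* consists of finite sets $U$ of equations, $V$ of unknowns and $T$ of terms, together with a subset $T_*\subseteq T$ of perturbed terms. Term $e$ belongs to equation $u_e$ and contains unknown $v_e$. Put $s=|T|$. On $\mathbb V=\bigoplus_v\mathbb R^{n_v\times n'_v}$ we consider

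$$\mathcal L(Y)_u=\sum_{e:\,u_e=u}A_eY_{v_e}B_e^T\in\mathbb R^{m_u\times m'_u},\qquad u\in U. \tag{2.1}$$

**Definition 2.1.** Positive integers $(\mu_u,\mu'_u,\nu_v,\nu'_v)$ are *admissible* if (2.1), with these sizes in place of $(m_u,m'_u,n_v,n'_v)$, is injective over $\mathbb C$ for some complex coefficients $a_e,b_e$ that vanish for $e\notin T_*$.

Fix admissible sizes and $\sigma,\delta\in(0,1]$. For an integer $N$, assume

$$n_v\le\nu_vN,\quad n'_v\le\nu'_vN,\quad m_u\ge(\mu_u+\delta)N,\quad m'_u\ge(\mu'_u+\delta)N. \tag{2.2}$$

Let $\bar A_e,\bar B_e$ be deterministic real matrices of operator norm at most one. Put

$$A_e=\bar A_e+\frac{\sigma}{\sqrt N}W_e,\qquad B_e=\bar B_e+\frac{\sigma}{\sqrt N}W'_e\qquad(e\in T_*), \tag{2.3}$$

and $A_e=\bar A_e$, $B_e=\bar B_e$ for the other terms. Each of the lists $(W_e)$ and $(W'_e)$ is taken without repetition from one family of independent Gaussian matrices. The two lists may overlap.

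In this section $c,C$ denote positive constants that depend only on the pattern and the admissible sizes. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$, uniformly in the deterministic data, with $\sigma,\delta$ fixed. Set

$$\Lambda=\log(2/\sigma),\qquad r=\lfloor\delta N/3\rfloor,\qquad h=\lfloor r/(6s^3)\rfloor .$$

Deleting rows of the coefficients, or appending columns, cannot increase $\min_{\|Y\|=1}\|\mathcal LY\|$. We may therefore assume

$$n_v=\nu_vN,\quad n'_v=\nu'_vN,\quad m_u=3r+\mu_uN,\quad m'_u=3r+\mu'_uN.$$

Appended columns have mean zero and, for $e\in T_*$, fresh noise. The left noise entries are independent, and so are the right ones. A left and a right entry can coincide only if they have the same row index.

Call the rows with index above $3r$ the *core*, and let $A_e^\circ,B_e^\circ$ be the core submatrices. For $0\le i\le3r$, let $\mathcal L_i$ be the operator formed from the core and rows $1,\dots,i$ of all coefficients. Then $\mathcal H_i=\mathcal L_i^T\mathcal L_i$ is nondecreasing in $i$, and $\mathcal L_{3r}=\mathcal L$.

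We first record two known facts.

**Lemma 2.1** ([6, Proposition 3.1]). *Let $M\in\mathbb R^{p\times q}$ be deterministic, $p\ge q$, let $W$ be Gaussian, and let $\beta>0$. With probability at least $1-\sqrt p\exp(-(p-q+1))$, the least singular value of $M+\beta W$ is at least $\beta(p-q+1)/(8\sqrt p)$.*

Injectivity in Definition 2.1, tested on matrices of rank one, gives $\sum_{e\in T_*,\,v_e=v}\mu'_{u_e}\ge\nu'_v$, and likewise without primes. Stack the corresponding $B_e^\circ$, delete $h$ columns and apply Lemma 2.1. Together with the standard bound on Gaussian norms, this shows that w.h.p.

$$\|A_e\|_2,\ \|B_e\|_2,\ N^{-1/2}\|W_e\|_2,\ N^{-1/2}\|W'_e\|_2\le C, \tag{2.4}$$

and, with $t=c\sigma\delta\le1$, for every $v$,

$$\sum_{e\in T_*,\,v_e=v}B_e^{\circ T}B_e^\circ\ \text{ and }\sum_{e\in T_*,\,v_e=v}A_e^{\circ T}A_e^\circ\ \text{ each have at most $h$ eigenvalues below }t^2. \tag{2.5}$$

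**Lemma 2.2** (Wick expansion; see [14]). *Let $M_1,\dots,M_{2k}$ be deterministic real matrices. Let each $\Gamma_j$ be a member of a family of independent Gaussian matrices, or its transpose. Then $\mathbb E\operatorname{tr}(\Gamma_1M_1\cdots\Gamma_{2k}M_{2k})$ is a sum over the pairings that join occurrences of the same member. Each pairing contributes a product of at most $k+1$ traces, in which every $M_j$ or its transpose occurs once. There are $k+1$ traces only if the pairing is noncrossing and always joins a matrix to its transpose.*

*For standard complex Gaussian matrices, with adjoints in place of transposes, only pairings that always join a matrix to its adjoint occur. Their contributions are unchanged.*

**Proof.** A pairing glues the sides of a $2k$-gon whose corners carry the $M_j$. The boundary becomes a connected graph with $k$ edges, and each vertex gives one trace. There are $k+1$ vertices only for a tree. A closed walk that uses every edge of a tree twice does so in opposite directions and in noncrossing order. $\square$

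Admissibility yields a determinant bound for the core.

**Lemma 2.3.** *For each fixed $\xi\in(0,1]$, w.h.p.*

$$\log\det(\mathcal H_0+\xi^2I)\ge-C\Lambda N^2,$$

*where $C$ does not depend on $\xi$.*

**Proof.** Form $\tilde{\mathcal L}_0$ and $\tilde{\mathcal H}_0=\tilde{\mathcal L}_0^*\tilde{\mathcal L}_0$ by replacing the core noise with mutually independent standard complex Gaussian matrices. Normalize the coefficients of Definition 2.1 so that $\sum\|a_e\|^2=\sum\|b_e\|^2=1$. Let $\ell$ be the matrix of that injective instance, and let $\ell_0$ be a nonsingular square submatrix consisting of rows of $\ell$.

The map $\Gamma\mapsto(a_e\otimes\Gamma)_{e\in T_*}$ is an isometry on $\mathbb C^{N\times N}$. Hence the left noise equals $(a_e\otimes\Gamma)_e$ plus an independent remainder, where $\Gamma$ is standard complex Gaussian. Split off $(b_e\otimes\Gamma')_e$ from the right noise in the same way.

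Replace $(\Gamma,\Gamma')$ by $(z\Gamma,z\Gamma')$. For $|z|=1$ the distribution is unchanged. The resulting operator is a quadratic polynomial in $z$. Up to permutations, its leading coefficient is $\sigma^2N^{-1}\ell\otimes\Gamma\otimes\Gamma'$.

By Jensen's formula, the mean of $\log|p|$ on the unit circle is at least the logarithm of the modulus of the leading coefficient of the polynomial $p$. Apply this to the maximal minor selected by $\ell_0$. The Cauchy–Binet formula then gives

$$\mathbb E\log\det\tilde{\mathcal H}_0\ge\mathbb E\log\left|\det\left(\sigma^2\ell_0\otimes\frac{\Gamma}{\sqrt N}\otimes\frac{\Gamma'}{\sqrt N}\right)\right|^2\ge-C\Lambda N^2 .$$

For the last step, $|\det\Gamma|^2$ is a product of gamma variables with parameters $1,\dots,N$, so that $\mathbb E\log|\det(\Gamma/\sqrt N)|^2\ge-2N$. The positive part of $\log\det(\tilde{\mathcal H}_0+\xi^2I)$ has mean at most $CN^2$. Markov's inequality for its negative part gives

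$$\mathbb P\{\log\det(\tilde{\mathcal H}_0+\xi^2I)\ge-C\Lambda N^2\}\ge1/2. \tag{2.6}$$

We now return to the real model. For a fixed polynomial $p$, the quantity $N^{-2}\operatorname{tr}p(\mathcal H_0)$ is a constant plus a fixed linear combination of products

$$N^{-1}\operatorname{tr}(A_{e_1}^{\circ T}A_{e_2}^\circ\cdots A_{e_{2k}}^\circ)\cdot N^{-1}\operatorname{tr}(B_{e_1}^{\circ T}B_{e_2}^\circ\cdots B_{e_{2k}}^\circ).$$

Each factor has variance $O(N^{-2})$ by the Gaussian Poincaré inequality. By Lemma 2.2, its mean is bounded and differs by $O(N^{-1})$ from the mean in the complex model. Therefore

$$N^{-2}\bigl(\operatorname{tr}p(\mathcal H_0)-\operatorname{tr}p(\tilde{\mathcal H}_0)\bigr)\to0$$

in probability, whatever the dependence between the two factors. Both spectra lie in $[0,C]$ w.h.p. Choose $p$ within distance one of $\log(x+\xi^2)$ on this interval. The two log-determinants then differ by at most $CN^2$ w.h.p. Taking the two models independent and using (2.6) proves the lemma. $\square$

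For an operator between direct sums of matrix spaces, write every block as $\sum_jP_j\otimes Q_j$. Let $\|\cdot\|_\otimes$ be the infimum of $\sum_j\|P_j\|_2\|Q_j\|_2$, summed over the blocks. This norm is submultiplicative and invariant under adjoints. Under (2.4), $\|\mathcal L_i\|_\otimes\le C$.

Define the normalized partial traces by linearity from

$$\tau(P\otimes Q)=N^{-1}\operatorname{tr}(P)\,Q,\qquad \tau'(P\otimes Q)=N^{-1}\operatorname{tr}(Q)\,P.$$

They preserve positivity and divide the trace by $N$. For an operator on $\mathbb V$, let $\tau_v,\tau'_v$ denote the partial traces of its $(v,v)$ block.

**Definition 2.2.** A symmetric operator $\mathcal F$ on $\mathbb V$ with $\|\mathcal F\|_2\le1$ is *$\eta$-thin* if every $\tau_v(\mathcal F^2)$ and every $\tau'_v(\mathcal F^2)$ has at most $2h$ eigenvalues above $\eta$.

**Lemma 2.4.** *Fix $\gamma,\eta\in(0,1]$. There are numbers $K$ and $\xi\in[\sqrt\eta\exp(-C\Lambda/\delta^2),1]$, independent of $N$, with the following property. W.h.p. the core and rows $1,\dots,r$ determine an $\eta$-thin operator $\mathcal F$ such that $\|\mathcal F\|_\otimes\le K$ and*

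$$\|Y-\mathcal FY\|\le\frac\gamma2\|Y\|+\frac1\xi\|\mathcal L_rY\|\qquad(Y\in\mathbb V). \tag{2.7}$$

**Proof.** The value of $\xi$ is chosen at the end. Let $\psi(x)=\xi(x+\xi^2)^{-1/2}$. Under (2.4), the spectra of all $\mathcal H_i$ lie in an interval $[0,C]$. Choose a polynomial $\varphi$ with $\max(0,\psi-\gamma/2)\le\varphi\le\psi$ there. For $1\le i\le r$, put

$$\mathcal F_i=\varphi(\mathcal H_{i-1}),\qquad \mathcal R_i=(\mathcal H_{i-1}+\xi^2I)^{-1}.$$

Then $\|\mathcal F_i\|_\otimes\le K$ and $\mathcal F_i^2\preceq\xi^2\mathcal R_i\preceq I$. Since $1-\psi(x)\le\sqrt x/\xi$, every $\mathcal F_i$ satisfies (2.7). We show that one of them is thin.

Let $x_f^T$ be row $i$ of $A_f$, and define

$$\mathcal J_{iu}Y=\sum_{f:\,u_f=u}x_f^TY_{v_f}B_f^{\circ T}.$$

Condition on the core and the rows before $i$, assumed to satisfy (2.4). With $\bar{\mathcal J}=\mathbb E\mathcal J_{iu}$,

$$\mathbb E\,\mathcal J_{iu}\mathcal F_i^2\mathcal J_{iu}^T=\bar{\mathcal J}\mathcal F_i^2\bar{\mathcal J}^T+\sigma^2\sum_{e\in T_*,\,u_e=u}B_e^\circ\,\tau_{v_e}(\mathcal F_i^2)B_e^{\circ T}.$$

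For a fixed matrix $P$, the centered form $x_f^TPx_g-\mathbb E\,x_f^TPx_g$ has $L^4$ norm at most $C\|P\|_2N^{-1/2}$. Expand $\mathcal F_i^2$ into Kronecker products. It follows that the operator norm of the deviation of $\mathcal J_{iu}\mathcal F_i^2\mathcal J_{iu}^T$ from its mean has $L^4$ norm at most $CK^2N^{-1/2}$. It therefore exceeds $\xi^2$ with probability $O(N^{-2})$. By a union bound, w.h.p. for all $i\le r$ and $e\in T_*$,

$$\sigma^2B_e^\circ\,\tau_{v_e}(\mathcal F_i^2)B_e^{\circ T}\preceq\xi^2\bigl(I+\mathcal J_{iu_e}\mathcal R_i\mathcal J_{iu_e}^T\bigr). \tag{2.8}$$

By Lemma 2.3 and (2.4), $\log\det(\mathcal H_i+\xi^2I)$ increases by at most $C\Lambda N^2$ between $i=0$ and $i=r$. Take an $i$ with the smallest increment. Since $\mathcal H_i\succeq\mathcal H_{i-1}+\mathcal J_{iu}^T\mathcal J_{iu}$,

$$\log\det(I+\mathcal J_{iu}\mathcal R_i\mathcal J_{iu}^T)\le C\Lambda N/\delta\qquad(u\in U).$$

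Each of these matrices thus has at most $h/s$ eigenvalues above $M=\exp(C\Lambda/\delta^2)$, for a suitable $C$. The number $M$ does not depend on $\xi$.

Fix $v$ and put $D=\tau_v(\mathcal F_i^2)^{1/2}$. The matrices $B_e^\circ D^2B_e^{\circ T}$ and $DB_e^{\circ T}B_e^\circ D$ have the same nonzero eigenvalues. By (2.8) and Weyl's inequalities, the matrix

$$D\Bigl(\sum_{e\in T_*,\,v_e=v}B_e^{\circ T}B_e^\circ\Bigr)D$$

has at most $h$ eigenvalues above $sM\xi^2/\sigma^2$. By (2.5), $D^2$ has at most $2h$ eigenvalues above $sM\xi^2/(\sigma t)^2$. Exchanging left and right gives the same bound for $\tau'_v(\mathcal F_i^2)$, with the same $i$. It remains to take $\xi=\sigma t\sqrt{\eta/(sM)}$. $\square$

**Lemma 2.5.** *Let $\mathcal S_j:\mathbb V\to\mathbb R^{p_j\times q}$, $j=1,2$, be deterministic, with $p_j,q\le CN$. Suppose that $\|\mathcal S_j\|_2\le C$, $\|\mathcal S_j\|_\otimes\le K$ and $\tau(\mathcal S_j\mathcal S_j^T)\preceq C\eta I$. Let $W$ be a $p_1\times p_2$ Gaussian matrix and $\mathcal X=N^{-1/2}\mathcal S_1^T(W\otimes I)\mathcal S_2$. Then, for $k\ge1$,*

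$$\mathbb E\operatorname{tr}(\mathcal X^T\mathcal X)^k\le\min\bigl\{N^2(Ck\eta)^k,\ \ N^2(C\eta)^k+N(CkK^4)^k\bigr\}. \tag{2.9}$$

**Proof.** Write $\mathcal X=\sum_aw_a\mathcal X_a$, where the $w_a$ are the entries of $W$. Then

$$\sum_a\mathcal X_a\mathcal X_a^T=\mathcal S_1^T\bigl(I\otimes\tau(\mathcal S_2\mathcal S_2^T)\bigr)\mathcal S_1\preceq C\eta I,$$

and similarly $\sum_a\mathcal X_a^T\mathcal X_a\preceq C\eta I$. The noncommutative Khintchine inequality [5] states that

$$\mathbb E\operatorname{tr}(\mathcal X^T\mathcal X)^k\le(2k-1)!!\,\max\Bigl\{\operatorname{tr}\Bigl(\sum_a\mathcal X_a\mathcal X_a^T\Bigr)^k,\ \operatorname{tr}\Bigl(\sum_a\mathcal X_a^T\mathcal X_a\Bigr)^k\Bigr\}.$$

This gives the first bound.

For the second, expand the expectation over pairings. There are at most $4^k$ noncrossing pairings, and in them every pair joins $\mathcal X$ to $\mathcal X^T$. Apply $\|\sum_a\mathcal X_a\mathcal M\mathcal X_a^T\|_2\le C\eta\|\mathcal M\|_2$, or its transposed version, from the innermost pairs outward. Each such pairing contributes at most $\dim\mathbb V\,(C\eta)^k$.

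For the crossing pairings, write

$$\operatorname{tr}(\mathcal X^T\mathcal X)^k=N^{-k}\operatorname{tr}\bigl[(W^T\otimes I)\mathcal S_1\mathcal S_1^T(W\otimes I)\mathcal S_2\mathcal S_2^T\bigr]^k$$

and expand each $\mathcal S_j\mathcal S_j^T$ into Kronecker products. By Lemma 2.2, a crossing pairing gives at most $k$ traces in the first tensor factor. The second factor gives one trace. The contribution is therefore at most $N^{-k}(CN)^{k+1}K^{4k}$ in modulus. There are at most $(2k)^k$ pairings. $\square$

The next lemma describes the effect of $r$ fresh rows.

**Lemma 2.6.** *Let $\gamma=c\sigma^7\delta^5$, with $c$ sufficiently small, and let $j\in\{r,2r\}$. Fix the core and rows $1,\dots,j$, satisfying (2.4) and (2.5). Fix an $\eta$-thin operator $\mathcal F$. There are at most $2s$ random operators $\mathcal Z$ on $\mathbb V$, depending on rows $j+1,\dots,j+r$, with the following properties.*

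*(a) Each $\mathcal Z$ satisfies (2.9) for $1\le k\le N$, with $K=\|\mathcal F\|_\otimes$.*

*(b) W.h.p., uniformly in the fixed data, every unit vector $Y\in\mathbb V$ satisfies*

$$\max\bigl\{\|\mathcal L_{j+r}Y\|,\ \|Y-\mathcal FY\|,\ \max_{\mathcal Z}\|\mathcal ZY\|\bigr\}>\gamma. \tag{2.10}$$

**Proof.** A hat denotes the submatrix of fresh rows. Let $\mathcal K_v$ be the span of the eigenvectors of $\tau_v(\mathcal F^2)$ with eigenvalues above $\eta$. Let $P_u$ be the orthogonal projection whose kernel is $\sum_{f:\,u_f=u}B_f^\circ\mathcal K_{v_f}$. This kernel has dimension at most $2hs$. Put

$$\mathcal S_fY=(\mathcal FY)_{v_f}B_f^{\circ T}P_{u_f}.$$

Then $\|\mathcal S_f\|_2\le C$, $\|\mathcal S_f\|_\otimes\le C\|\mathcal F\|_\otimes$, and

$$\tau(\mathcal S_f\mathcal S_f^T)=P_{u_f}B_f^\circ\,\tau_{v_f}(\mathcal F^2)B_f^{\circ T}P_{u_f}\preceq C\eta I.$$

For $e\in T_*$, define

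$$\mathcal Z_e=N^{-1/2}\sum_{f:\,u_f=u_e}\mathcal S_e^T\bigl[(\hat W_e^T\hat A_f-\mathbb E\,\hat W_e^T\hat A_f)\otimes I\bigr]\mathcal S_f .$$

Define $\mathcal Z'_e$ in the same way with left and right exchanged. These are the operators $\mathcal Z$.

(a) Consider an operator

$$N^{-1/2}\mathcal S_e^T(W^TM\otimes I)\mathcal S_f, \tag{2.11}$$

where $W$ is Gaussian, $M$ is independent of $W$, and $\mathbb E\|M\|_2^{2k}\le C^{k}$. We have

$$\tau\bigl((M\otimes I)\mathcal S_f\mathcal S_f^T(M^T\otimes I)\bigr)\preceq\|M\|_2^2\,\tau(\mathcal S_f\mathcal S_f^T).$$

Condition on $M$ and apply Lemma 2.5 after dividing $M$ by its norm. This shows that (2.11) satisfies (2.9).

For $k\le N$, every part of $\mathcal Z_e$ has the form (2.11), except the part containing $\sigma N^{-1}(\hat W_e^T\hat W_e-rI)$. Let $\tilde W$ be an independent copy of $\hat W_e$. The matrices $W_\pm=(\hat W_e\pm\tilde W)/\sqrt2$ are independent and Gaussian, and

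$$\hat W_e^T\hat W_e-rI=\mathbb E_{\tilde W}\,(W_+^TW_-+W_-^TW_+).$$

The exceptional part is thus a conditional mean of a sum of two operators (2.11). Jensen's inequality and the triangle inequality for the norm $(\mathbb E\operatorname{tr}(\mathcal Z^T\mathcal Z)^k)^{1/(2k)}$ prove (a).

(b) We may assume (2.4) for the fresh rows. For each $v$, consider

$$\sum_{e\in T_*,\,v_e=v}B_e^{\circ T}P_{u_e}B_e^\circ .$$

By (2.5), it has at most $h+2hs^2\le3hs^2$ eigenvalues below $t^2$. Let $Q'_v$ be the corresponding spectral projection, and define $Q_v$ with left and right exchanged. These projections do not depend on the fresh rows.

Suppose that a unit vector $Y$ violates (2.10). For $e\in T_*$, put $\Sigma=\sum_{f:\,u_f=u_e}\hat A_f\,\mathcal S_fY$. The matrix $\sum_{f:\,u_f=u_e}\hat A_fY_{v_f}B_f^{\circ T}$ is a block of $\mathcal L_{j+r}Y$, and $\|Y-\mathcal FY\|\le\gamma$. Hence $\|\Sigma\|\le C\gamma$. On the other hand,

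$$N^{-1/2}\langle\hat W_e\,\mathcal S_eY,\Sigma\rangle=\frac{\sigma r}{N}\|\mathcal S_eY\|^2+\langle Y,\mathcal Z_eY\rangle .$$

It follows that $\|\mathcal S_eY\|^2\le C\gamma/(\sigma\delta)$, and so

$$\|Y_{v_e}B_e^{\circ T}P_{u_e}\|\le C\sqrt{\gamma/(\sigma\delta)}.$$

By the definition of $Q'_v$, we obtain $\|Y_v(I-Q'_v)\|\le Ct^{-1}\sqrt{\gamma/(\sigma\delta)}$. The same bound holds for $\|(I-Q_v)Y_v\|$. With $\tilde Y_v=Q_vY_vQ'_v$, this gives

$$\|Y-\tilde Y\|\le\beta:=C\gamma^{1/2}(\sigma\delta)^{-3/2}. \tag{2.12}$$

We now use the corner block. For each $v$, choose $e\in T_*$ with $v_e=v$. Let $\Pi$ be the orthogonal projection of $\mathbb R^r$ whose kernel is the sum of the ranges of $\hat A_fQ_{v_f}$, over $f\ne e$ with $u_f=u_e$. Then $\Pi$ is independent of $\hat W_e$, and

$$\operatorname{rank}\Pi-\operatorname{rank}Q_v\ge r-3hs^3\ge r/2.$$

By Lemma 2.1, w.h.p. $\Pi\hat A_e$ is bounded below by $c\sigma\sqrt\delta$ on the range of $Q_v$. The same holds for $\hat B_e$ on the range of $Q'_v$. These two events do not involve $Y$, and we do not need them to be independent. On their intersection,

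$$\|\mathcal L_{j+r}\tilde Y\|\ge\Bigl\|\Pi\sum_{f:\,u_f=u_e}\hat A_f\tilde Y_{v_f}\hat B_f^T\Bigr\|=\|\Pi\hat A_e\tilde Y_v\hat B_e^T\|\ge c\sigma^2\delta\|\tilde Y_v\|.$$

This holds for every $v$. Together with (2.12), it gives $c\sigma^2\delta(1-\beta)\le\gamma+C\beta$. The last inequality is false when $\gamma/(\sigma^7\delta^5)$ is a sufficiently small constant. $\square$

**Theorem 2.1.** *Fix a pattern, admissible sizes and $\sigma,\delta\in(0,1]$. There are $N_0$ and $c_1>0$, depending only on these data, such that the following holds. If $N\ge N_0$ and the operator (2.1) satisfies (2.2) and (2.3), then with probability at least $1-\exp(-c_1N)$,*

$$\|\mathcal LY\|\ge(\sigma/2)^{C/\delta^2}\|Y\|\qquad\text{for all }Y\in\mathbb V.$$

*The constant $C$ depends only on the pattern and the admissible sizes.*

**Proof.** Take $\gamma$ from Lemma 2.6. We apply that lemma twice.

First, choose $\eta=c\gamma^2$ so that $C\eta\le\gamma^2/2$ for the constant in Lemma 2.6(a). Take $\mathcal F,\xi,K$ from Lemma 2.4, and apply Lemma 2.6 with $j=r$. Use the second bound in (2.9) with $k=\lceil\sqrt{\log N}\rceil$. The expected number of singular values of each $\mathcal Z$ above $\gamma$ is at most

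$$2^{-k}N^2+N(CkK^4/\gamma^2)^k=o(N^2/\log^3N).$$

Thus w.h.p. all the operators $\mathcal Z$ have norm at most $\gamma$ on a common subspace of codimension at most $N^2/\log^3N$. Put $\xi_1=\xi\gamma/2$. By (2.7) and (2.10), every unit vector $Y$ in this subspace has $\|\mathcal L_{2r}Y\|>\xi_1$. Hence $\mathcal H_{2r}$ has at most $N^2/\log^3N$ eigenvalues in $[0,\xi_1^2]$.

Second, let $\mathcal F$ be the spectral projection of $\mathcal H_{2r}$ for this interval. Its partial traces have trace at most $N/\log^3N$. Each therefore has at most $N/\log N$ eigenvalues above $\eta=1/\log^2N$, so $\mathcal F$ is $\eta$-thin for large $N$. Apply Lemma 2.6 with $j=2r$. The first bound in (2.9), with $k=\lceil\log N\rceil$, gives $\mathbb E\|\mathcal Z\|_2\le C/\sqrt{\log N}$. Thus w.h.p. all $\|\mathcal Z\|_2\le\gamma$. Since $\|Y-\mathcal FY\|\le\|\mathcal LY\|/\xi_1$, inequality (2.10) yields

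$$\|\mathcal LY\|\ge\gamma\xi_1\|Y\|\qquad(Y\in\mathbb V). \tag{2.13}$$

Here $\gamma\xi_1/2\ge\exp(-C\Lambda/\delta^2)$.

Finally, we improve the probability. For large $N$, the set of noise values on which (2.4) and (2.13) hold has Gaussian measure at least $1/2$. By Gaussian concentration, with probability at least $1-\exp(-\theta^2N/2)$ the noise lies within Euclidean distance $\theta\sqrt N$ of this set. For $\theta\le1$, such a displacement changes each coefficient by at most $\theta$, and $\mathcal L$ by at most $C\theta$, in operator norm. Taking $\theta=\gamma\xi_1/(2C)$ completes the proof. $\square$

**Remark 2.1.** For (1.2), the sizes $(1,1,1,1)$ are admissible with $T_*=\{1\}$. Thus, for bounded $m\times n$ coefficients with $m\ge(1+\delta)n$, perturbing a single term gives a dimension-free lower bound.

**Remark 2.2.** The individual coefficients need not be tall. Transposition of a $q\times p$ matrix is a sum of $pq$ terms $aYb^T$. Hence $(\mu,\mu',\nu,\nu')=(p,q,q,p)$ is admissible for (1.2) whenever at least $pq$ terms are perturbed.

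## 3. The iteration count for the matrix Eq.(1.3)

The unknowns of (1.3) are symmetric. After renaming the coefficients, the system reads

$$\mathcal A(X)_i:=\sum_{j=1}^3A_{ij}X_jB_{ij}^T=G_i,\qquad i=1,2,3, \tag{3.1}$$

with $A_{ij},B_{ij}\in\mathbb R^{m\times n}$. Let $\mathbb S$ be the space of triples with $X_j=X_j^T=\chi SX_jS$. Here $\chi=1$ in the bisymmetric case and $\chi=-1$ in the skew-anti-symmetric case. We regard $\mathcal A$ as an operator on $\mathbb S$. Its adjoint is

$$(\mathcal A^TR)_j=\tfrac14\bigl[M_j+M_j^T+\chi S(M_j+M_j^T)S\bigr],\qquad M_j=\sum_iA_{ij}^TR_iB_{ij}. \tag{3.2}$$

In this notation, Algorithms 2.1 and 2.2 of [22] take the following form.

**Algorithm 3.1** (MCG method).

*Step 1.* Choose $X^{(0)}\in\mathbb S$. Put $R^{(0)}=G-\mathcal AX^{(0)}$, $P^{(0)}=\mathcal A^TR^{(0)}$ and $k=0$.

*Step 2.* Stop if $P^{(k)}=0$. Otherwise put

$$X^{(k+1)}=X^{(k)}+\frac{\|R^{(k)}\|^2}{\|P^{(k)}\|^2}P^{(k)},\qquad R^{(k+1)}=G-\mathcal AX^{(k+1)},$$

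$$P^{(k+1)}=\mathcal A^TR^{(k+1)}+\frac{\|R^{(k+1)}\|^2}{\|R^{(k)}\|^2}P^{(k)}.$$

*Step 3.* Increase $k$ by one and repeat Step 2.

This is Craig's method [9], that is, conjugate gradients for $\mathcal A\mathcal A^T$ on the range of $\mathcal A$. After termination we keep the iterate constant.

**Lemma 3.1** (see [15]). *Suppose that (3.1) is consistent over $\mathbb S$, and let $X^*$ be the solution nearest to $X^{(0)}$. In exact arithmetic, with $\kappa=\kappa(\mathcal A)$,*

$$\|X^{(k)}-X^*\|=\min_{\deg p\le k,\ p(0)=1}\|p(\mathcal A^T\mathcal A)(X^{(0)}-X^*)\|\le2\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^k\|X^{(0)}-X^*\|.$$

**Theorem 3.1.** *Let $0<\sigma\le1$ and $0<\delta\le1/4$, and suppose that*

$$|m/n-1/2|\ge\delta,\qquad 1\le m\le n/\delta.$$

*Start with arbitrary coefficients of operator norm at most one. Let $\Omega$ be any set of pairs $(i,j)$ containing $(1,1),(2,2),(3,3)$. For $(i,j)\in\Omega$, add independent $N(0,\sigma^2/n)$ variables to the entries of $A_{ij}$ and $B_{ij}$. Put $\kappa_0=(2/\sigma)^{C/\delta^2}$, where $C$ is a suitable absolute constant.*

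*For $n\ge n_0(\sigma,\delta)$, the following statements hold with probability at least $1-\exp(-c_2n)$, where $c_2=c_2(\sigma,\delta)>0$.*

*(i) The operator $\mathcal A$ is injective if $m>n/2$ and surjective if $m<n/2$.*

*(ii) Its nonzero singular values are at least $1/\kappa_0$, and $\kappa(\mathcal A)\le\kappa_0$.*

*(iii) For every consistent right-hand side, every $X^{(0)}\in\mathbb S$ and every $\varepsilon\in(0,1)$, Algorithm 3.1 in exact arithmetic satisfies*

$$\|X^{(k)}-X^*\|\le\varepsilon\|X^{(0)}-X^*\|\qquad\text{for }k\ge\tfrac12\kappa_0\log(2/\varepsilon),$$

*where $X^*$ is the solution nearest to $X^{(0)}$. This accuracy costs $O_{\sigma,\delta}(n^3\log(2/\varepsilon))$ operations.*

**Proof.** Drop the symmetry of the unknowns, keep the condition $SX_jS=\chi X_j$, and define

$$\mathcal L(X)=\Bigl(\sum_jA_{ij}X_jB_{ij}^T,\ \ \sum_jB_{ij}X_jA_{ij}^T\Bigr)_{i=1,2,3}.$$

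For $X\in\mathbb S$ and any triple $R$, equations (3.1) and (3.2) give

$$\|\mathcal LX\|=\sqrt2\,\|\mathcal AX\|,\qquad \mathcal L^T\bigl((R_i,R_i^T)_i\bigr)=2\mathcal A^TR. \tag{3.3}$$

Choose an orthogonal matrix $(O_+,O_-)$ with $SO_\pm=\pm O_\pm$. Its blocks have $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$ columns. The domain of $\mathcal L$ is parametrized isometrically by

$$X_j=\sum_{\alpha=\pm}O_\alpha Y_{j,\alpha}O_{\chi\alpha}^T,$$

with unconstrained $Y_{j,\alpha}$. Thus $\mathcal L$ has the form (2.1), with six equations, six unknowns and the terms

$$(A_{ij}O_\alpha)Y_{j,\alpha}(B_{ij}O_{\chi\alpha})^T,\qquad (B_{ij}O_\alpha)Y_{j,\alpha}(A_{ij}O_{\chi\alpha})^T.$$

Let $T_*$ consist of the terms with $(i,j)\in\Omega$. By orthogonal invariance, the noise matrices in $A_{ij}O_\alpha$ and $B_{ij}O_\alpha$ are independent scaled Gaussian matrices. Each occurs once on the left and once on the right, as (2.3) allows. The same is true of $\mathcal L^T$.

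For both patterns, the sizes all equal to one are admissible. Indeed, for each $i$ keep the term containing $Y_{i,+}$ in the first equation of the $i$th pair, and the term containing $Y_{i,-}$ in the second. Give these terms the coefficients one and all other terms the coefficients zero. The resulting matrix is a permutation matrix.

If $m\ge(1/2+\delta)n$, apply Theorem 2.1 to $\mathcal L$ with $N=\lceil n/2\rceil$. If $m\le(1/2-\delta)n$, apply it to $\mathcal L^T$ with $N=\lfloor(1/2-\delta)n\rfloor$. In both cases, for large $n$, condition (2.2) holds and the noise parameter $\sigma\sqrt{N/n}$ lies in $[\sigma/3,\sigma]$. The estimates of Section 2 are uniform over this range.

By (3.3), $\mathcal A$ or $\mathcal A^T$, respectively, is bounded below by $(\sigma/2)^{C/\delta^2}$. Moreover, $\|\mathcal A\|_2\le C(1+m/n)\le C/\delta$ outside an event of exponentially small probability. This proves (i) and (ii). Statement (iii) follows from Lemma 3.1, since one step costs $O(mn(m+n))$ operations. $\square$

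**Remark 3.1.** For $X^{(0)}=0$, or for the initial matrices of [22, Theorem 3.1], the limit $X^*$ is the least norm solution. The right-hand side in (iii) may be chosen after the noise is known.

## 4. The critical ratio

The space $\mathbb S$ has dimension $d=3n^2/4+O(n)$. At $m/n=1/2$, the numbers of scalar equations and unknowns therefore agree to first order. We show that this ratio must be excluded from Theorem 3.1.

In this section all eighteen coefficients have independent $N(0,1/n)$ entries, and $m/n\to1/2$. Let $\mathsf n(x)$ be the number of eigenvalues of $\mathcal A^T\mathcal A$ in $[0,x]$. The constants $c,C$ are absolute.

**Lemma 4.1.** *For every $x\in(0,1]$ there is $x'\in(0,x)$ such that w.h.p. $\mathcal A^T\mathcal A$ has an eigenvalue in $(x',x]$.*

**Proof.** Fix $\lambda\in(0,1]$, and put $\mathcal R=(\mathcal A^T\mathcal A+\lambda I)^{-1}$ and $g=d^{-1}\mathbb E\operatorname{tr}\mathcal R$. Let $\mathcal JX$ be row $a$ of $\mathcal A(X)_i$, and let $\mathcal R_0=(\mathcal A^T\mathcal A-\mathcal J^T\mathcal J+\lambda I)^{-1}$. By the Woodbury identity, the corresponding diagonal block of $\lambda(\mathcal A\mathcal A^T+\lambda I)^{-1}$ is

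$$I-\mathcal J\mathcal R\mathcal J^T=(I+\mathcal J\mathcal R_0\mathcal J^T)^{-1}.$$

The operator $\mathcal R_0$ is independent of row $a$ of $A_{i1},A_{i2},A_{i3}$. Averaging over these rows gives $\mathbb E\,\mathcal J^T\mathcal J\preceq(b/n)I$, where $b=\max_j\|B_{ij}\|_2^2$. Also

$$\operatorname{tr}\mathcal R_0\le\min\{d/\lambda,\ \operatorname{tr}\mathcal R+m/\lambda\},\qquad \mathbb E[b\,\mathbf 1_{b>9}]\to0.$$

Hence $m^{-1}\mathbb E\operatorname{tr}(\mathcal J\mathcal R_0\mathcal J^T)\le Cg+o(1)$. Sum over the $3m$ blocks and use Jensen's inequality:

$$\lambda dg+3m^2-d=\lambda\,\mathbb E\operatorname{tr}(\mathcal A\mathcal A^T+\lambda I)^{-1}\ge\frac{3m^2}{1+Cg+o(1)}.$$

Since $3m^2/d\to1$, we get $\lambda g(1+Cg)\ge1-o(1)$. Thus $g\ge c_0\lambda^{-1/2}$ for large $n$, with an absolute constant $c_0\in(0,1]$. On the other hand, $g\le\mathbb E\,\mathsf n(x)/(d\lambda)+1/x$. Taking $\lambda=c_0^2x^2/4$ gives $\mathbb E\,\mathsf n(x)\ge c_0^2xd/4$.

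Resampling one of the $18m$ coefficient rows changes $\mathcal A$ by an operator of rank at most $m$. It therefore changes $\mathsf n(x)$ by at most $m$. The Efron–Stein inequality gives $\operatorname{Var}\mathsf n(x)=O(n^3)$. Hence $\mathsf n(x)\ge cxn^2$ w.h.p.

Now append independent rows to the coefficients until they have $\lceil(1/2+\delta)n\rceil$ rows. For large $n$, this adds at most $C\delta n^2$ scalar equations. By Theorem 3.1 and interlacing, there is $x'\in(0,x)$, independent of $n$, such that $\mathsf n(x')\le C\delta n^2$ w.h.p. Choose $\delta$ with $C\delta<cx$. $\square$

**Theorem 4.1.** *Let the coefficients of (3.1) have independent $N(0,1/n)$ entries, and let $m/n\to1/2$. Then $\kappa(\mathcal A)\to\infty$ in probability. Moreover, for every fixed $k\ge1$ and $\theta<1$, w.h.p. there is a nonzero consistent right-hand side for which Algorithm 3.1, started at zero, satisfies*

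$$\|X^{(k)}-X^*\|\ge\theta\|X^*\|.$$

**Proof.** Apply Lemma 4.1 successively with $x_1=1$ and $x_{j+1}=x'_j/2$. W.h.p. there are eigenvalues $\lambda_j\in(x'_j,x_j]$ for $1\le j\le k$. They are separated from one another and from zero by an amount independent of $n$. For any fixed $y\in(0,x'_k)$, there is also w.h.p. an eigenvalue $\lambda_0\in(0,y]$. Since $y$ is arbitrary, $\kappa(\mathcal A)\to\infty$ in probability.

Let $V_0,\dots,V_k$ be corresponding unit eigenvectors. For $\beta>0$, put $X^*=V_0+\beta\sum_{j=1}^kV_j$ and $G=\mathcal AX^*$. Then $X^*$ is the least norm solution, and $\|X^*\|^2=1+k\beta^2$.

The minimizing polynomial $p$ of Lemma 3.1 satisfies $p(0)=1$ and $|p(\lambda_j)|\le\|X^*\|/\beta$ for $1\le j\le k$. Interpolation at $0,\lambda_1,\dots,\lambda_k$ bounds its coefficients in terms of $k$ and $\beta$. Consequently $p(\lambda_0)\ge1-C_{k,\beta}\,y$, and

$$\frac{\|X^{(k)}-X^*\|}{\|X^*\|}\ge\frac{1-C_{k,\beta}\,y}{\sqrt{1+k\beta^2}}.$$

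Choose first $\beta$ and then $y$ sufficiently small. $\square$

## 5. Conclusions

After a Gaussian perturbation of fixed size, a bounded system (1.3) has with high probability a condition number independent of its order, provided $m/n$ is bounded and stays away from $1/2$. The MCG method then needs $O(\log(2/\varepsilon))$ steps for accuracy $\varepsilon$, compared with the termination bound $3m^2+1$. For Gaussian coefficients at the ratio $1/2$, no fixed number of steps reduces every error by a fixed factor. The underlying Theorem 2.1 applies to every pattern of linear matrix equations that has an injective instance.

The results are asymptotic. The exponent $C/\delta^2$ is not claimed to be optimal, and the constants are too large to predict iteration counts at small orders. We have not treated rounding errors, the uniformly distributed coefficients used in the examples of [22], or the cost of solving (1.2) with square coefficients and an unstructured unknown.
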